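# A Short Complexity Proof for the Restarting Level-Set Method under an Error Bound Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the complexity theorem of Lin, Ma, Nadarajah and Soheili for their restarting level-set method. The theorem states that, under an error bound condition with unknown parameters $G$ and $d$, the method solves a convex constrained problem to accuracy $\epsilon$ with $O\big(G^{2/d}\epsilon^{-(2-2/d)}\ln^3(1/\epsilon)\big)$ subgradients. Its main difficulty is to count the restarts. We observe that the level parameter of a subproblem plus the objective value at its starting point never increases. The restarts from that subproblem therefore mark disjoint intervals of the real line, and one integral bounds their number. The resulting explicit bound is no larger than the original one. The same count applies to smooth problems.

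**Keywords** level-set method · restart scheme · error bound condition · convex constrained optimization

**Mathematics Subject Classification (2020)** 90C25 · 90C60

## 1 Introduction.

We study the convex program

$$f^*:=\min_{x\in X}\Big\{f(x):=f_0(x)\quad\text{s.t.}\quad g(x):=\max_{\ell=1,\dots,m}f_\ell(x)\le 0\Big\},\tag{1}$$

in which $f_0,\dots,f_m$ are real-valued convex functions, $X\subset\mathbb R^n$ is closed and convex, and the optimal set $X^*$ is nonempty. A point $x\in X$ is an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon$ and $g(x)\le\epsilon$. The *error bound condition* asks that, for some $G>0$ and $d\ge1$,

$$\operatorname{dist}(x,X^*)^d\le G\max\{f(x)-f^*,\,g(x)\}\qquad\forall x\in X.\tag{2}$$

Lin, Ma, Nadarajah and Soheili [5] designed a method that exploits (2) without knowing $f^*$, $G$ or $d$. It runs $O(\ln(1/\epsilon))$ copies of a first-order method. Copy $i$ minimizes $\max\{f-r_i,g\}$ for a level parameter $r_i$, and restarts when it has reduced its starting value $p_i$ by a fixed factor. This restart changes the levels of all later copies and can raise their starting values. One therefore cannot count the restarts by following $p_i$.

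We follow $r_i+p_i$ instead, which no restart can raise. This gives the following results.

- One argument (Proposition 1) counts all restarts that matter. It replaces the two potential functions of [5], the estimate of how a change of level propagates, and the division of the run into phases.
- We obtain the main theorem of [5], Theorem 2 there, for every starting point and with its explicit constant (Theorem 1). When several copies can restart, we take the one of smallest index, as its authors do in their revision [6]. The Appendix shows that the theorem is false if this choice is left arbitrary.
- The smooth counterpart, Theorem 4 of [5], follows from the same count (Theorem 2). For $d<2$, one step of the original derivation is invalid, and we prove a corrected bound.

## 2 Related Work.

### 2.1 Restart Schemes and Level-Set Methods.

Renegar and Grimmer [12] adapt to unknown growth in simply constrained problems by running parallel copies of a first-order method. Wu and Grimmer [13] reduce the overhead of that scheme. Level-set methods for functional constraints are studied in [1, 3, 7]. Lin and Zhang [9] treat quadratic growth with a penalty method. These works analyze other algorithms than the one considered here.

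### 2.2 Earlier Analyses of the Restarting Level-Set Method.

The proof in [5] follows a *critical index*, the last index whose level is below $f^*$, and cuts the run into phases on which it is constant. Restarts from the critical index are counted with the ratio $p_i/(f^*-r_i)$, in two cases and with the help of a propagation estimate [5, Lemma 9 and Proposition 5]. Restarts from smaller indices are counted with $f^*-r_i-\frac\alpha2p_i$ [5, Proposition 6]. This second potential is the closest precursor of our argument.

The revision [6] retains the phases and the two counts. We have not examined the proofs in the journal version [8]. A sharper bound for smooth problems with $d=2$ is attributed to the method in [9, Table 1]. It is not a result of [5] and is not treated here.

We take from [5] the algorithm, the fact that restarts lower the levels, and the idea that the critical copy forces a restart, whose analysis there draws on [4]. The subgradient estimate in Section 5 is classical, and we use the form in [12, Section 2.1]. What is new is the count in Section 4.2. No result of [5, 6, 8] is assumed, and the non-smooth case is proved from first principles.

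## 3 Preliminaries.

### 3.1 Assumptions.

The assumptions are those of [5].

**Assumption 1** A point $\hat x\in X$ with $g(\hat x)<0$ is available.

**Assumption 2** Condition (2) holds.

**Assumption 3** All subgradients of $f_0,\dots,f_m$ at points of $X$ have norm at most $M$.

Define $P(x;r):=\max\{f(x)-r,\,g(x)\}$. Fix $\epsilon>0$, $0<\alpha<B<1$, $x_{\rm ini}\in X$ and $r_{\rm ini}<f^*$, and write

$$\Delta:=f^*-r_{\rm ini},\qquad P_{\rm ini}:=P(x_{\rm ini};r_{\rm ini}).$$

We suppose that $\epsilon<P_{\rm ini}$ and $\alpha\epsilon\le\Delta$, so that the logarithms in the bounds are non-negative. Remark 1 disposes of larger tolerances.

### 3.2 Level-Set Subproblems.

Let

$$\theta:=\inf_{x\in X,\ r<f^*}\frac{P(x;r)}{f^*-r},\qquad \hat r:=f(\hat x)-g(\hat x),\qquad \hat\theta:=\frac{-g(\hat x)}{\hat r-r_{\rm ini}}.$$

The function $H(r):=\inf_{x\in X}P(x;r)$ is convex and vanishes at $f^*$. Hence $\theta=\lim_{r\uparrow f^*}H(r)/(f^*-r)$, which is the definition used in [5]. Note that $\hat r>f(\hat x)\ge f^*$.

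**Lemma 1** *Let $x\in X$, $r<f^*$ and $p=P(x;r)$, and let $x^*$ be the point of $X^*$ nearest to $x$.*

1. *If $p\le\epsilon$, then $x$ is an $\epsilon$-solution.*
2. *$P(x^*;r)=f^*-r$ and $\|x-x^*\|\le(Gp)^{1/d}$.*
3. *$0<\hat\theta\le\theta\le1$.*

*Proof* Parts 1 and 2 follow from the definition of $P$, the inequality $P(x;f^*)\le p$, and (2). Part 2 gives $\theta\le1$.

No feasible point has objective value at most $r$, so $p>0$. With $\kappa=-g(\hat x)$, the point $(\kappa x+p\hat x)/(\kappa+p)$ is feasible by convexity. Therefore

$$(\kappa+p)f^*\le\kappa(r+p)+pf(\hat x)=\kappa r+p\hat r.$$

This gives $\kappa(f^*-r)\le p(\hat r-f^*)\le p(\hat r-r_{\rm ini})$, and so $\hat\theta\le\theta$. ∎

The algorithm uses $K$ copies, where $K$ is computable. The analysis concerns the first $\hat K$ of them. Here

$$K:=\Big\lceil\frac1{\alpha\hat\theta}\ln\frac{\hat r-r_{\rm ini}}{\alpha\epsilon}\Big\rceil+1\ \ge\ \hat K:=\Big\lceil\frac1{\alpha\theta}\ln\frac{\Delta}{\alpha\epsilon}\Big\rceil+1.\tag{3}$$

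We also set

$$U:=P_{\rm ini}+\alpha\hat K\max\{g(x_{\rm ini}),0\},\qquad C:=\frac1{\ln(1/B)}\Big[\frac1{\alpha\theta}\ln\frac\Delta{\alpha\epsilon}+1+\ln\frac U{\alpha\epsilon}\Big].\tag{4}$$

Each of $K$, $\hat K$, $U$ and $C$ is $O(\ln(1/\epsilon))$.

## 4 The Restarting First-Order Method.

### 4.1 The Algorithm.

Let fom be a first-order method with iterates in $X$. Its copies have starting points $x_0,\dots,x_{K-1}$, which determine the levels through

$$r_0=r_{\rm ini},\qquad p_i=P(x_i;r_i),\qquad r_{i+1}=r_i+\alpha p_i\qquad(0\le i<K).\tag{5}$$

**Algorithm 1** (Restarting level-set method [5, 6])

1. Set $x_i=x_{\rm ini}$ for all $i$ and compute (5). Start copy $i$ on $\min_{x\in X}P(x;r_i)$ at $x_i$.
2. Repeat the following *iteration*.
   - (a) Every copy with $p_i>0$ takes one step, reaching a point $y_i$. It *passes* if $P(y_i;r_i)\le Bp_i$.
   - (b) If some copy passes, take the smallest such $i$ and *restart from $i$*: set $x_i\leftarrow y_i$, recompute (5), and start every copy $j\ge i$ afresh at $x_j$ with level $r_j$.

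At any time, the output is the point of least objective value among those seen with $g\le\epsilon$. It is an $\epsilon$-solution as soon as one has been seen.

In [5] the test is applied to the best iterate since the copy last started. This is the same test, because a copy is started afresh as soon as it passes. The treatment of copies with $p_i\le0$ is immaterial: they may also run and restart at their best iterate, since the proof only needs that such a restart does not raise $p_i$.

### 4.2 Counting the Restarts.

Put $h_i:=r_i+p_i$. Then (5) reads

$$h_i=\max\{f(x_i),\ g(x_i)+r_i\},\qquad r_{i+1}=(1-\alpha)r_i+\alpha h_i.\tag{6}$$

**Lemma 2** *No $h_i$ ever increases. Moreover, $h_i\le r_{\rm ini}+U$ for $i<\hat K$.*

*Proof* A restart from $i$ leaves the earlier copies and $r_i$ unchanged, lowers $h_i$, and keeps $x_j$ for $j>i$. The right-hand sides in (6) are non-decreasing in $r_i$ and $h_i$. By induction on $j$, no $r_j$ or $h_j$ increases.

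It remains to check the bound at initialization, where $h_0=r_{\rm ini}+P_{\rm ini}$. With $c=g(x_{\rm ini})$, (6) gives

$$c+r_{i+1}=(1-\alpha)(c+r_i)+\alpha(c+h_i)\le h_i+\alpha c.$$

Hence $h_{i+1}\le h_i+\alpha\max\{c,0\}$. ∎

**Definition 1** A restart from $i$ is *useful* if $i<\hat K$ and, just before it, $r_{\rm ini}\le r_i<f^*$ and $p_i>\epsilon$.

**Proposition 1** *There are at most $C$ useful restarts from each index $i$.*

*Proof* Subtracting $f^*$ from $f$ and from all levels, we may assume $f^*=0$. Write $a=\alpha\epsilon$.

To a useful restart from $i$, with values $r_i=r$ and $p_i=p$ just before it, assign the interval

$$I=(r+Bp,\ r+p].$$

The restart takes $h_i$ from $r+p$ to at most $r+Bp$. By Lemma 2, the intervals of different restarts from $i$ are disjoint.

For $s\in I$, Definition 1 and the definition of $\theta$ give

$$s-r>\alpha p\ge\max\{a,\ -\alpha\theta r\}.$$

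In particular $a-s<-r\le\Delta$. Together with $r<0$ and Lemma 2, this shows that $I\subset[a-\Delta,\,U]$ and that, on $I$,

$$s-r\ \ge\ w(s):=\begin{cases}\alpha\theta(a-s),&s<0,\\ \max\{a,s\},&s\ge0.\end{cases}$$

Each interval therefore satisfies

$$\int_I\frac{ds}{w(s)}\ge\int_I\frac{ds}{s-r}=\ln\frac1B,$$

whereas

$$\int_{a-\Delta}^{U}\frac{ds}{w(s)}=\frac1{\alpha\theta}\ln\frac\Delta a+1+\ln\frac Ua=C\ln\frac1B.$$

Hence there are at most $C$ intervals. ∎

### 4.3 Counting the Iterations.

**Definition 2** The method fom *makes progress in $N$ steps* if the following holds. Whenever it is started on $P(\cdot\,;r)$ at a point $z_0\in X$ whose value $p=P(z_0;r)$ satisfies

$$\epsilon<p\le U\qquad\text{and}\qquad0<f^*-r\le\alpha p,\tag{7}$$

some iterate $z_t$ with $t\le N$ has $P(z_t;r)\le Bp$.

**Proposition 2** *If fom makes progress in $N$ steps, then Algorithm 1 finds an $\epsilon$-solution within $N\hat KC$ iterations.*

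*Proof* Consider a moment between iterations at which no $x_i$ is an $\epsilon$-solution.

**Step 1: Some copy satisfies (7).** If $r_i<f^*$, then $p_i>\epsilon$ by Lemma 1, and $f^*-r_{i+1}\le(1-\alpha\theta)(f^*-r_i)$ by the definition of $\theta$. If $r_0,\dots,r_{\hat K}$ were all below $f^*$, then $i=\hat K-1$ would satisfy

$$\alpha\epsilon<\alpha p_i<f^*-r_i\le e^{-\alpha\theta i}\Delta\le\alpha\epsilon,$$

which is impossible. So there is $k<\hat K$ with

$$r_{\rm ini}=r_0<\dots<r_k<f^*\le r_k+\alpha p_k.$$

By Lemma 2, $p_k=h_k-r_k\le U$. Thus copy $k$ satisfies (7).

**Step 2: A useful restart occurs within the next $N$ iterations.** Restarts from indices above $k$ do not affect copies $0,\dots,k$. Within $N$ iterations, either a restart from some $i<k$ occurs, or copy $k$ passes and a restart from $k$ occurs. The first restart from an index $i\le k$ finds $r_i$ and $p_i$ unchanged, so it is useful.

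**Step 3: Conclusion.** Let $J=\lfloor\hat KC\rfloor$. If no $\epsilon$-solution were found within $JN$ iterations, Step 2 would apply after $0,N,\dots,JN$ iterations. This would give $J+1$ useful restarts, contradicting Proposition 1. ∎

**Remark 1** If $P_{\rm ini}\le\epsilon$, then $x_{\rm ini}$ is already an $\epsilon$-solution. If $P_{\rm ini}>\epsilon$ and $\alpha\epsilon>\Delta$, take any $K\ge1$ and $U=P_{\rm ini}$. Copy $0$ then satisfies (7) as long as $p_0>\epsilon$, so $N\lceil\ln(P_{\rm ini}/\epsilon)/\ln(1/B)\rceil$ iterations suffice.

## 5 Non-Smooth Case

Here fom is the subgradient method used in [5]. With $\delta:=(B-\alpha)P(z_0;r)$, it computes

$$z_{t+1}=\operatorname{Proj}_X\Big(z_t-\frac{\delta}{\|\xi_t\|^2}\,\xi_t\Big),\qquad \xi_t\in\partial_xP(z_t;r),\tag{8}$$

and it stays at $z_t$ if $\xi_t=0$. Assumption 3 gives $\|\xi_t\|\le M$.

**Proposition 3** *Method (8) makes progress in $N=\Big\lceil\dfrac{M^2G^{2/d}}{(B-\alpha)^2\epsilon^{2-2/d}}\Big\rceil$ steps.*

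*Proof* Assume (7), and let $x^*$ be the optimal point nearest to $z_0$. By Lemma 1, $P(x^*;r)\le\alpha p$. If $P(z_t;r)>Bp$, convexity gives $\langle\xi_t,z_t-x^*\rangle>\delta$. Since the projection is non-expansive,

$$\|z_{t+1}-x^*\|^2<\|z_t-x^*\|^2-\frac{\delta^2}{\|\xi_t\|^2}\le\|z_t-x^*\|^2-\frac{\delta^2}{M^2}.$$

If this held for $t=0,\dots,N-1$, Lemma 1 would give $N\delta^2/M^2<(Gp)^{2/d}$. As $p>\epsilon$ and $d\ge1$, this contradicts the choice of $N$. ∎

The main theorem of [5] is stated with the following constant, which is $\hat K$ times the sum of the bounds in Propositions 5 and 6 there:

$$C_{\rm all}:=\hat K\left[\frac{\ln\frac{2\Delta}{\alpha\epsilon}}{\ln\big(1+\frac\alpha2(1-B)\theta\big)}+\frac{\hat K\ln\frac1{1-\alpha}+\ln\frac{\Delta}{\alpha(1-B)\epsilon}+2\ln\frac{P_{\rm ini}}\epsilon}{\ln(1/B)}\right].$$

**Theorem 1** *Under Assumptions 1–3, Algorithm 1 with method (8) finds an $\epsilon$-solution after computing at most*

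$$(m+1)\cdot K\cdot\Big\lceil\frac{M^2G^{2/d}}{(B-\alpha)^2\epsilon^{2-2/d}}\Big\rceil\cdot\hat KC=O\Big(\frac{\ln^3(1/\epsilon)}{\epsilon^{2-2/d}}\Big)$$

*subgradients of $f_0,\dots,f_m$. Moreover, $\hat KC\le C_{\rm all}$.*

*Proof* An iteration computes at most $(m+1)K$ subgradients, so the bound follows from Propositions 2 and 3.

To compare the constants, note that $1+\ln\frac1\alpha\le\frac1\alpha\le\frac{2\ln2}{\alpha\theta}$. Also $U\le(1+\alpha\hat K)P_{\rm ini}$, so $\ln(U/P_{\rm ini})\le\alpha\hat K\le\hat K\ln\frac1{1-\alpha}$. Hence (4) gives

$$C\ln\frac1B\le\frac2{\alpha\theta}\ln\frac{2\Delta}{\alpha\epsilon}+\hat K\ln\frac1{1-\alpha}+\ln\frac{P_{\rm ini}}\epsilon.$$

Divide by $\ln\frac1B$ and use $\ln\big(1+\frac\alpha2(1-B)\theta\big)\le\frac{\alpha\theta}2\ln\frac1B$. ∎

## 6 Smooth Case

Only the value of $N$ changes in this section.

**Assumption 4** Each $f_\ell$ is differentiable and $L$-smooth on $X$, meaning that $f_\ell(x)\le f_\ell(y)+\langle\nabla f_\ell(y),x-y\rangle+\frac L2\|x-y\|^2$ for $x,y\in X$.

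For $\sigma>0$, let

$$P_\sigma(x;r):=\frac1\sigma\ln\Big(e^{\sigma(f_0(x)-r)}+\sum_{\ell=1}^me^{\sigma f_\ell(x)}\Big).$$

We use the same two published facts as [5].

**Fact 1** ([2]) *Under Assumptions 3 and 4, $P_\sigma(\cdot\,;r)$ is convex and $(\sigma M^2+L)$-smooth on $X$, and $0\le P_\sigma-P\le\ln(m+1)/\sigma$.*

**Fact 2** ([10, Section 4]) *Let $F$ be convex and $L_F$-smooth on $X$. Run the accelerated method (4.9) of [10], with $\mu=0$, from $z_0\in X$. Let its line search have increase factor $\gamma_u>1$ and initial estimate $0<\hat L\le L_F$. Then*

$$F(z_t)-F(u)\le\frac{\gamma_uL_F\|z_0-u\|^2}{t^2}\qquad\forall u\in X,\ t\ge1.$$

The line search relies on co-coercivity of $\nabla F$ on $X$. This follows from smoothness on $X$ by [11], with gradients taken in the affine hull of $X$.

Now fom is this accelerated method applied to $P_\sigma(\cdot\,;r)$, with $\sigma=3\ln(m+1)/\delta$ and $\delta=(B-\alpha)P(z_0;r)$. The hypothesis on $\hat L$ is implicit in [5]. To meet it we take $L\ge\hat L$, enlarging $L$ if necessary.

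**Theorem 2** *Under Assumptions 1–4, Algorithm 1 with this method finds an $\epsilon$-solution within $KN\hat KC\le KNC_{\rm all}$ accelerated steps, where*

$$N=\left\lceil\max\left\{\frac{3\sqrt{\gamma_u\ln(m+1)}\,MG^{1/d}}{(B-\alpha)\epsilon^{1-1/d}},\ \sqrt{\frac{3\gamma_uLG^{2/d}}{(B-\alpha)q^{1-2/d}}}\right\}\right\rceil,\qquad q=\begin{cases}\epsilon,&d\ge2,\\U,&d<2.\end{cases}$$

*Proof* Assume (7), and let $u$ be the optimal point nearest to $z_0$. Lemma 1 and Facts 1 and 2 give

$$P(z_N;r)\le\alpha p+\frac\delta3+\frac{\gamma_u\sigma M^2(Gp)^{2/d}}{N^2}+\frac{\gamma_uL(Gp)^{2/d}}{N^2}.$$

Since $\epsilon<p\le U$, each of the last two terms is at most $\delta/3$. Thus $P(z_N;r)\le Bp$, and Proposition 2 applies. ∎

**Remark 2** In [5] each accelerated step, including its line search, is charged as $m+1$ gradients. With that convention, Theorem 2 gives the bound of [5, Theorem 4] for $d\ge2$, with $N$ rounded up to an integer.

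For $d<2$, [5] also takes $q=\epsilon$, on the grounds that $p>\epsilon$. That inference fails because the exponent $1-2/d$ is negative, and we do not claim the resulting formula. The correction has the following effect.

- For $1<d<2$, the first term of the maximum dominates when $\epsilon$ is small, so the original bound is recovered.
- For $d=1$ and feasible $x_{\rm ini}$, we have $U=P_{\rm ini}$, and the original order $O(\ln^3(1/\epsilon))$ holds. One can always take $x_{\rm ini}=\hat x$, and [6] requires a strictly feasible start.
- For $d=1$ and infeasible $x_{\rm ini}$, we obtain only $O(\ln^{7/2}(1/\epsilon))$.

None of this affects Theorem 1.

## 7 Conclusion

In the variables $r_i$ and $h_i=r_i+p_i$, the level recursion is monotone. Restarts from earlier copies therefore cannot undo the decrease of $h_i$, and one integral counts the useful restarts. The count does not depend on the inner method, so Proposition 2 applies to any method that satisfies Definition 2.

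## Appendix

The description in [5] leaves open which copy is chosen when several pass. We show that Theorem 1 fails if the largest index is chosen.

Take $X=\mathbb R$, $f(x)=|x|$ and $g\equiv-1$, so that $d=G=M=1$. Let $x_{\rm ini}=1$, $r_{\rm ini}=-2$, $\alpha=\frac12$, $B=\frac34$ and $\epsilon<\frac14$. Then $K\ge3$, and initially $p_i=3\cdot2^{-i}$ and $r_i=1-p_i$.

The last copy has level at least $\frac14$, and each step of (8) multiplies its value by exactly $\frac34$. It therefore passes, and is chosen, in every iteration. Its iterates stay above $\frac14$.

Every other copy $i$ is never restarted and moves from $1$ in steps of length $3\cdot2^{-i-2}$. Since $3$ does not divide $2^{i+2}$, its iterates satisfy $|z_t|\ge2^{-i-2}$. Hence

$$1-|z_t|\le3t\cdot2^{-i-2}\le3t|z_t|,$$

that is, $|z_t|\ge1/(3t+1)$. So $\Omega(1/\epsilon)$ iterations are needed, whereas Algorithm 1 takes $O(\ln^2(1/\epsilon))$.
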